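# PE-RCR: Positive-Element RC Reduction of Almost Polynomial Size at Fixed Accuracy and Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment matching reduces many-port resistor-capacitor (RC) networks accurately, but generally creates negative elements. Aggregation keeps the elements positive, but gives no useful bound on the size needed for a prescribed accuracy. We prove that positivity, accuracy and a size bound can be obtained together. Fix a relative error and a frequency band with a fixed ratio of endpoints. Every RC network with $p$ ports then has a reduction with positive elements, the same ports and $p^{O(\log\log p)}$ nodes, whatever its size, topology and element values. The bound is polynomial in $p$ if the coupling capacitance at each internal node is at most a fixed multiple of its capacitance to the terminals. If all capacitors are grounded and the conductance matrix is nonsingular, $(p\log U)^{O(1)}$ nodes give the fixed error at all frequencies. Here $U$ bounds the number of nodes and the spread of element values. The exponents are large. They depend on the error and, in the first two results, on the band.

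## I. Introduction

Extracted parasitic networks are reduced before post-layout simulation, and their ports must survive the reduction. Ideally the result is again an ordinary RC netlist. The basic question is how many nodes such a netlist needs.

Projection and elimination methods include **PRIMA** [1], **SIP** [2] and **TurboMOR** [3]. The **SMP-RCR** method of Yin et al. [4] and its successor **FlexRC** [5] match moments at several frequency points, adding at most $p$ states per point. Their congruence transformations preserve passivity. They do not preserve the sign pattern of a nodal matrix.

Aggregation methods such as **AMOR** [6] preserve that pattern, but they lack a comparable accuracy guarantee, as noted in [4]. Leiter and Zelazo [7] bound the error of a chosen port-preserving coarsening, and stress that this is not an a priori bound in terms of the order. Cheng, Scherpen and Besselink [8] recover a Laplacian after balanced truncation, but the ports do not remain nodes. Direct quantization of the $p$-dimensional nodal responses gives a cluster count exponential in $p$.

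For resistors alone the question is settled. Kron reduction followed by spectral sparsification [9] leaves $O(p/\varepsilon^2)$ positive resistors, and Li and Schild [10] obtain nearly the same size with a reweighted minor. These results treat one Laplacian, hence one frequency. For RC networks, we know of no earlier positive-element bound that is subexponential in $p$ and independent of the original size.

For a fixed relative error, this paper gives:

1. a reduction of every RC network to $p^{O(\log\log p)}$ nodes on a fixed band, and to $p^{O(1)}$ nodes under bounded coupling (Theorem 1 and Corollary 1);
2. a reduction to $(p\log U)^{O(1)}$ nodes at all frequencies, for grounded capacitors and a nonsingular conductance matrix (Theorem 2);
3. a procedure that takes port admittances at finitely many real frequencies and either realizes them approximately or proves that no RC network has them (Theorem 3).

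The main observation is that it suffices to control the total energy of one family of excitations at a time. Positivity then lets us compress that family.

Section II fixes notation. Section III presents the reductions, and Section IV the procedure based on port data. Section V concludes. The Appendices contain the remaining proofs.

## II. Preliminaries

### A. RC Reduction and Relative Error

An *RC network* has a finite node set $V$, conductances $g_{vw}\ge0$ and capacitances $c_{vw}\ge0$. Its nonzero elements form a connected graph. The terminals are $T=\{0,1,\dots,p\}$, where $0$ is ground and $p\ge2$. The other nodes are internal. Throughout, $0<\varepsilon\le1/2$.

With nodal matrices $G,C$ and port incidence matrix $B$, put
$$H(s)=B^\top(G+sC)^{-1}B,\qquad Y(s)=H(s)^{-1}.$$
For a vector-valued potential $f$, let $G[f]=\sum_{\{v,w\}}g_{vw}|f_v-f_w|^2$, and define $C[f]$ likewise.

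Let $X$ have rows $x_1,\dots,x_p$, and put $x_0=0$. For $s>0$, the Dirichlet principle and the star-mesh transformation give
$$Y(s)[X]:=\operatorname{tr}X^\top Y(s)X=\min_{f|_T=x}\big(G[f]+sC[f]\big)=\sum_{a<b}y_{ab}(s)|x_a-x_b|^2,\tag{1}$$
where $y_{ab}(s)\ge0$. In particular,
$$Y(s)\preceq Y(s')\preceq(s'/s)Y(s)\qquad(0<s\le s').\tag{2}$$

Merging internal nodes can only increase $Y(s)$. Admittances add under parallel connection. An internal node that touches only resistors can be eliminated without changing $Y$ or creating negative elements. In our constructions, loops and nodes disconnected from the terminals are discarded.

A hat denotes the reduced network. We call it *$\varepsilon$-accurate at $s$* if
$$|x^*(\widehat H(s)-H(s))x|\le\varepsilon\,|x^*H(s)x|\qquad\text{for all }x\in\mathbb C^p.$$
The spectral norm is at most twice the numerical radius. Hence the error $\|\widehat H-H\|_2/\|H\|_2$ used in [4] is then at most $2\varepsilon$.

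Real frequencies control complex ones.

**Lemma 1.** *There is an absolute $\vartheta>0$ with the following property. If two RC networks satisfy $(1-\varepsilon)Y\preceq\widehat Y\preceq(1+\varepsilon)Y$ on $[t,2t]$, then the second is $54\varepsilon^\vartheta$-accurate whenever $\operatorname{Re}s\ge0$ and $t\le|s|\le2t$.*

*Proof.* Simultaneous diagonalization gives $h(s):=x^*H(s)x=\sum_k r_k/(g_k+sc_k)$ with nonnegative coefficients. The same holds for $\hat h$.

On $\Omega=\{t/2<|s|<4t,\ |\arg s|<3\pi/4\}$ we have $|g_k+sc_k|\ge(g_k+tc_k)/6$. Thus $|\hat h-h|\le18h(t)$ on $\Omega$, while $|\hat h-h|\le2\varepsilon h(t)$ on $[t,2t]$.

Let $\vartheta>0$ be the minimum, over the stated half-annulus, of the harmonic measure of the slit in $\Omega\setminus[t,2t]$. The two-constants theorem gives $|\hat h-h|\le18\varepsilon^\vartheta h(t)$ on the half-annulus. There the terms of $h(s)$ lie in one quadrant, so $|h(s)|\ge h(t)/(2\sqrt2)\ge h(t)/3$. ∎

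### B. Two Compression Tools

**Johnson–Lindenstrauss lemma [11].** For $0<\delta<1$ and Euclidean points $x_0,\dots,x_p$, there is a linear map into $\mathbb R^d$, with $2\le d=O(\delta^{-2}\log p)$, whose images $z_a$ satisfy
$$|x_a-x_b|^2\le|z_a-z_b|^2\le(1+\delta)|x_a-x_b|^2.\tag{3}$$

**Maurey's lemma [12].** Let $\mathcal D$ lie in a Euclidean unit ball. Every point of its convex hull is within $\eta$ of an average of $\lceil\eta^{-2}\rceil$ elements of $\mathcal D$, with repetitions allowed.

## III. Positive-Element Model Order Reduction Framework

### A. Matching One Family of Excitations

The first lemma replaces matrix inequalities by a single scalar inequality. Its proof is Blackwell's approachability argument [13].

**Lemma 2.** *Let $s_1,\dots,s_m>0$ and $Y_1,\dots,Y_m\succ0$. Suppose that for all nonsingular $X_1,\dots,X_m\in\mathbb R^{p\times p}$ there is an RC network with*
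$$\widehat Y(s_j)\succeq Y_j\ \ \text{for all }j,\qquad\sum_j\widehat Y(s_j)[X_j]\le(1+\alpha)\sum_jY_j[X_j].$$
*Then a parallel connection of $R=2m^2p^2$ of these networks, each scaled by $1/R$, satisfies $Y_j\preceq\widehat Y(s_j)\preceq(1+4\alpha)Y_j$ for all $j$.*

*Proof.* To each network attach the matrix
$$E=\bigoplus_j\big(Y_j^{-1/2}\widehat Y(s_j)Y_j^{-1/2}-I\big)\succeq0,$$
of order $r=mp$. Start with $K=0$ and repeat the following step $R$ times.

Let $P=K_+$ be the positive part of $K$. Put $Q=P+(\operatorname{tr}P/r)I$, or $Q=I$ if $P=0$. Apply the hypothesis to $X_j=Y_j^{-1/2}Q_j^{1/2}$, where $Q_j$ is the $j$th block. Then add $E-2\alpha I$ to $K$.

The hypothesis gives $\operatorname{tr}QE\le\alpha\operatorname{tr}Q$. Hence $\operatorname{tr}PE\le2\alpha\operatorname{tr}P$ and $\operatorname{tr}E\le2\alpha r$. The norm $\|K_+\|_F$ is the distance from $K$ to the negative semidefinite cone, so the updated matrix satisfies
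$$\|K_+\|_F^2\le\|P+E-2\alpha I\|_F^2\le\|P\|_F^2+8\alpha^2r^2.$$
After $R=2r^2$ steps, $K\preceq2\alpha RI$. The average of the matrices $E$ is therefore at most $4\alpha I$. ∎

### B. Matching Several Frequency Points

Scale time so that $1\le s_j\le\kappa$. Fix $0<\delta\le1/10$ and nonsingular $X_1,\dots,X_m$.

Firstly, we compress the excitations. Apply (3) to the rows of each $X_j$ together with $0$, obtaining $Z_j\in\mathbb R^{p\times d}$. The weights in (1) are nonnegative for every RC network, including the one still to be constructed. Therefore
$$\widehat Y(s_j)[X_j]\le\widehat Y(s_j)[Z_j],\qquad Y(s_j)[Z_j]\le(1+\delta)Y(s_j)[X_j].\tag{4}$$

Put $D=md$. Concatenate the rows of $Z_1,\dots,Z_m$ into distinct points $z_0=0,z_1,\dots,z_p\in\mathbb R^D$. Concatenate the minimizing potentials in (1) into $\varphi:V\to\mathbb R^D$. For $y=(y_1,\dots,y_m)\in\mathbb R^D$, let $|y|_C^2=\sum_js_j|y_j|^2$. Then
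$$\mathcal E:=\sum_jY(s_j)[Z_j]=\sum g_{vw}|\varphi_v-\varphi_w|^2+\sum c_{vw}|\varphi_v-\varphi_w|_C^2.\tag{5}$$
Below, $\|\cdot\|$ stands for either $|\cdot|$ or $|\cdot|_C$. Both satisfy $|y|\le\|y\|\le\sqrt\kappa\,|y|$.

Secondly, we choose the new nodes. They form a Whitney-type mesh, as in Lipschitz extension theory [14]. Put $\rho(y)=\min_a|y-z_a|$.

**Lemma 3.** *For $0<\eta\le1/10$ there are a set $\Lambda\supseteq T$ with $|\Lambda|\le(p+1)^3(12/\eta)^{D+1}$, a Borel map $\pi:\mathbb R^D\to\Lambda$, and maps $\psi:\Lambda\to\mathbb R^D$ and $\Psi:\mathbb R^D\to\mathbb R^D$ such that:*

1. *$\psi(a)=\Psi(z_a)=z_a$, and $\pi=a$ near $z_a$, for each $a\in T$;*
2. *$|\psi(\pi(y))-\Psi(y)|\le\eta\rho(y)$;*
3. *$\|\Psi(y)-\Psi(y')\|\le(1+2\eta\sqrt\kappa)\|y-y'\|$ for both norms.*

Thirdly, we move the elements to $\Lambda$. Rounding their endpoints can fail, because a large element with a tiny voltage drop would acquire a large energy. We instead spread each element over chords parallel to its voltage drop. The underlying averaging is related to Bourgain's almost extension theorem and Begun's proof of it [15].

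**Lemma 4.** *Take $\eta=\delta^2/(4\kappa D^{3/2})$ in Lemma 3. To each $f:\Lambda\to\mathbb R$ one can assign $\bar f:\mathbb R^D\to\mathbb R$, with $\bar f(z_a)=f_a$, so that the following holds. For all $y,y'$ there are weights $L^{yy'}_{\lambda\mu}\ge0$ such that, for every $f$ and both norms,*
$$(\bar f(y)-\bar f(y'))^2\le\sum_{\{\lambda,\mu\}}L^{yy'}_{\lambda\mu}(f_\lambda-f_\mu)^2,\tag{6}$$
$$\sum_{\{\lambda,\mu\}}L^{yy'}_{\lambda\mu}\|\psi(\lambda)-\psi(\mu)\|^2\le(1+7\delta)\|y-y'\|^2.\tag{7}$$

Lemmas 3 and 4 are proved in Appendices A and B.

We say that a network has *coupling ratio at most $\beta$* if $\sum_{w\notin T}c_{vw}\le\beta\sum_{a\in T}c_{va}$ for every internal node $v$.

**Theorem 1.** *Let $s_1,\dots,s_m>0$ satisfy $\max s_j/\min s_j\le\kappa$. For every RC network with $p$ ports there is an RC network on the same ports with*
$$Y(s_j)\preceq\widehat Y(s_j)\preceq(1+\varepsilon)Y(s_j),\qquad j=1,\dots,m,$$
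*and with at most*
$$p^{\,O\left(m\varepsilon^{-2}\log(m\kappa\varepsilon^{-1}\log p)\right)}$$
*nodes. If the coupling ratio is at most $\beta$, then $p^{\,O(m\varepsilon^{-2}\log(\kappa(1+\beta)/\varepsilon))}$ nodes suffice. The implied constants are absolute.*

*Proof.* Take $\delta=\varepsilon/36$. Define a network on $\Lambda$ by
$$\hat g_{\lambda\mu}=\sum_{\{v,w\}}g_{vw}L^{\varphi_v\varphi_w}_{\lambda\mu},\qquad\hat c_{\lambda\mu}=\sum_{\{v,w\}}c_{vw}L^{\varphi_v\varphi_w}_{\lambda\mu}.\tag{8}$$
For any potential $f$ on $\Lambda$, the potential $\bar f\circ\varphi$ on $V$ has the same terminal values. By (6), it has no more resistive energy and no more capacitive energy than $f$. Thus $\widehat Y(s)\succeq Y(s)$ for all $s>0$.

Using the blocks of $\psi$ as trial potentials in (1), we get from (5) and (7)
$$\sum_j\widehat Y(s_j)[Z_j]\le(1+7\delta)\mathcal E.\tag{9}$$
By (4), Lemma 2 applies with $Y_j=Y(s_j)$ and $\alpha=9\delta$. The result has at most $2m^2p^2|\Lambda|$ nodes. Since $D=O(m\varepsilon^{-2}\log p)$, this is the first bound.

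Under bounded coupling, Appendix C obtains $\widehat Y(s_j)\succeq Y(s_j)$ and (9) with $\eta=\delta/(3\sqrt{\kappa(1+\beta)})$. This value does not depend on $D$, which gives the second bound. ∎

**Corollary 1.** *Let $t>0$ and $\kappa\ge2$. Every RC network with $p$ ports has an RC reduction with at most*
$$p^{\,\varepsilon^{-O(1)}\log\kappa\,\log(\kappa\log p)}$$
*nodes that is $\varepsilon$-accurate whenever $\operatorname{Re}s\ge0$ and $t\le|s|\le\kappa t$. If the coupling ratio is at most $\beta$, the factor $\log(\kappa\log p)$ can be replaced by $\log(\kappa(1+\beta))$.*

*Proof.* Put $\varepsilon'=(\varepsilon/54)^{1/\vartheta}/3$. Apply Theorem 1 with error $\varepsilon'$ to a geometric grid from $t$ to $\kappa t$ with ratio at most $1+\varepsilon'$ and $O(\log\kappa/\varepsilon')$ points. By (2), $(1-3\varepsilon')Y\preceq\widehat Y\preceq(1+3\varepsilon')Y$ on $[t,\kappa t]$. Now apply Lemma 1 to each octave in this interval. ∎

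### C. Matching All Frequencies

For grounded capacitors, the bandwidth can be removed from the exponent. We assume the following.

**(G)** Every capacitor has one end at ground. Every node has a resistive path to ground. There are at most $U$ nodes and, in suitable units, all nonzero conductances and capacitances lie in $[1,U]$.

Eliminate the internal nodes that have no capacitor. This preserves effective resistances and does not increase the total conductance at any node. Every node therefore has total conductance at most $U^2$ and resistance to ground at most $U$.

Write $c_v$ for the capacitance at an internal node $v$. Consider the random walk that jumps from $v$ to $w$ at rate $g_{vw}/c_v$ and stops on reaching $T$. Let $\tau$ be its duration and $b$ its last node. With $\tau'$ an independent copy of $\tau$, define
$$W_v=\mathbb E_v\frac1{\tau+\tau'}=\int_0^\infty\big(\mathbb E_ve^{-\lambda\tau}\big)^2\,d\lambda.\tag{10}$$

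The reduction inserts a resistor in series with each internal capacitor, merges the new nodes, and eliminates the old ones. The inserted conductances must be large enough to leave the ports almost unaffected, yet small enough to make merging cheap. The rates $W_v$ meet both requirements at all frequencies.

Let $\delta=\varepsilon^2/16$, and let $\omega_v$ be $\delta^{-8}W_v$ rounded up to a power of two. Move the capacitor at each internal node $v$ to a new node $v'$, joined to $v$ by conductance $c_v\omega_v$. Call the resulting admittance $Y^\circ$.

**Lemma 5.** *For all $s\ge0$, $(1-\varepsilon)Y(s)\preceq Y^\circ(s)\preceq Y(s)$.*

Put $s_-=\varepsilon U^{-3}$ and $s_+=U^2/\varepsilon$.

**Lemma 6.** *Let $s_1,\dots,s_m\in[s_-,s_+]$, and let $X_1,\dots,X_m$ be nonsingular. The nodes $v'$ can be merged into $(p\log U)^{\varepsilon^{-O(1)}}$ nodes so that*
$$\sum_j\widehat Y(s_j)[X_j]\le(1+\varepsilon)\sum_jY(s_j)[X_j].$$

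These lemmas are proved in Appendices D and E.

**Theorem 2.** *Every network satisfying (G) has an RC reduction with grounded capacitors, the same total capacitance, and at most*
$$(p\log U)^{\varepsilon^{-O(1)}}$$
*nodes that is $\varepsilon$-accurate at every $s$ with $\operatorname{Re}s\ge0$.*

*Proof.* Take a geometric grid from $s_-$ to $s_+$ with ratio at most $1+\varepsilon$ and $m=O(\varepsilon^{-1}\log(U/\varepsilon))$ points.

In each network from Lemma 6, the old internal nodes touch only resistors and can be eliminated. Each such network satisfies $\widehat Y\succeq Y^\circ$ at all $s\ge0$. By Lemma 5, Lemma 2 applies with $Y_j=Y^\circ(s_j)$ and $\alpha=4\varepsilon$.

The resulting network has the stated size and total capacitance. It satisfies $\widehat Y\succeq(1-\varepsilon)Y$ on $[0,\infty)$. We check the upper bound $\widehat Y\preceq(1+O(\varepsilon))Y$ in three ranges.

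On $[s_-,s_+]$ it follows from (2).

For $s\le s_-$, use $G\succeq U^{-2}I$ and $C\preceq UI$. These give $s_-C\preceq\varepsilon G$, so $Y(s_-)\preceq(1+\varepsilon)Y(0)$. Monotonicity gives the bound.

For $s\ge s_+$, let $Y_\infty(s)$ be the admittance of the original network with all internal nodes grounded. Setting all internal potentials to zero before the elimination shows that $\widehat Y\preceq Y_\infty$. Inequality (16) below gives $(1-\varepsilon)Y_\infty\preceq Y$.

Finally, replace $\varepsilon$ by a suitable fixed power of itself and apply Lemma 1 to every octave. The point $s=0$ follows by continuity. ∎

## IV. Algorithm Implementation

In Section III-B, the set $\Lambda$ and the potential $\psi$ depend only on the matrices $Z_j$. The interior of the original network serves only to show that suitable element values exist. These values can therefore be found from port data.

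The input consists of positive definite matrices $Y_j$ of the form on the right of (1). That form is necessary for realizability.

> **Algorithm 1: PE-RCR from port data**
>
> **Input:** $s_1,\dots,s_m\in[1,\kappa]$, $Y_1,\dots,Y_m$, $\varepsilon$.
>
> Set $\delta=\varepsilon/36$, $\alpha=9\delta$ and $K=0$. Repeat $R=2m^2p^2$ times:
>
> 1. Form $X_j$ from $K$ as in Lemma 2, and compress it to $Z_j$ by (3).
> 2. Build $\Lambda$ and $\psi$, with $\eta$ as in Lemma 4. Let $\psi_j$ be the $j$th block of $\psi$.
> 3. Find $\hat g,\hat c\ge0$ on $\Lambda$ with $\widehat G+s_j\widehat C\succeq Y_j\oplus0$ for all $j$ and
> $$\sum_j(\widehat G+s_j\widehat C)[\psi_j]\le(1+7\delta)\sum_jY_j[Z_j].$$
> 4. If there is no solution, return "not realizable". Otherwise store the network and update $K$.
>
> **Output:** the stored networks in parallel, each scaled by $1/R$.

**Theorem 3.** *If Algorithm 1 returns "not realizable", no RC network of any size has $Y(s_j)=Y_j$ for all $j$. Otherwise its output satisfies $Y_j\preceq\widehat Y(s_j)\preceq(1+\varepsilon)Y_j$. The number and size of the semidefinite programs, and the size of the output, obey the first bound of Theorem 1.*

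*Proof.* If an RC network has the given admittances, then (8) solves Step 3. If every step succeeds, (4) and the proof of Lemma 2 apply unchanged. The sizes were counted in Theorem 1. ∎

This statement counts exact semidefinite feasibility problems. We make no claim about bit complexity.

## V. Conclusion

At fixed accuracy and bandwidth, every RC network has a positive-element reduction of almost polynomial size in the number of ports. The size is polynomial under bounded coupling. Under (G), a size polynomial in $p$ and $\log U$ suffices at all frequencies.

The exponents have not been optimized and are too large for practical simulation. We do not know whether the factor $\log\log p$ is necessary, or whether Theorem 2 extends to coupling capacitors.

## Appendix A. Construction of the Mesh

We prove Lemma 3. The map $\Psi$ collapses all scales that are far from every distance between terminals. This keeps the node count independent of the element values.

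Let $J$ be the union of the intervals $[\ln|z_a-z_b|-2,\ \ln|z_a-z_b|+2]$ over $a<b$. For $\rho(y)>0$, put
$$\chi(y)=\max\{0,\ 1-\eta\operatorname{dist}(\ln\rho(y),J)\}.$$
Let $\mathcal O$ be the open set where $\rho>0$ and $\ln\rho\notin J$. For $y\in\mathcal O$, let $a(y)$ be the least index with $|y-z_a|\le2\rho(y)$.

For such $y$, each distance between terminals is below $e^{-2}\rho(y)$ or above $e^2\rho(y)$. Each terminal is therefore closer to $y$ than $(1+e^{-2})\rho(y)$ or farther than $(e^2-1)\rho(y)$. Hence $a(y)$ is locally constant. Define
$$\Psi(y)=z_{a(y)}+\chi(y)(y-z_{a(y)})\ \text{ on }\mathcal O,\qquad\Psi(y)=y\ \text{ elsewhere}.$$
This map is continuous, because $|\Psi(y)-y|\le2\rho(y)(1-\chi(y))$ on $\mathcal O$.

Along a segment in $\mathcal O$ with velocity $\xi$, we have $|\dot\chi|\le\eta|\xi|/\rho$ almost everywhere. Thus
$$\|\dot\Psi\|=\|\chi\xi+\dot\chi\,(y-z_{a(y)})\|\le(1+2\eta\sqrt\kappa)\|\xi\|.$$
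If a segment meets the complement of $\mathcal O$, split it at its first and last points there. The map $\Psi$ fixes both points, and the estimate applies to the two outer pieces. This proves property 3. For the Euclidean norm the same argument gives the constant $1+2\eta$.

Where $\chi>0$, the integer $k=\lfloor\ln\rho\rfloor$ takes at most $\binom{p+1}2(6+2/\eta)$ values. For each such $k$ and each $a\in T$, take an $(\eta e^k/2)$-net of the ball of radius $e^{k+1}$ about $z_a$. By the volume bound, it can be chosen with at most $(1+4e/\eta)^D\le(12/\eta)^D$ points. Let $\Lambda$ be the disjoint union of $T$ and these nets. It has the stated size.

Put $\psi(a)=z_a$ on $T$ and $\psi(\lambda)=\Psi(\lambda)$ on the nets. Put $\pi(z_a)=a$, and $\pi(y)=a(y)$ where $\chi(y)=0$. Elsewhere let $\pi(y)$ be the nearest net point, with ties broken in a fixed order. That point is within $\eta\rho(y)/2$ of $y$, which gives property 2. Near $z_a$ we have $\chi=0$ and $a(y)=a$, which gives property 1. ∎

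## Appendix B. Replacement of One Element

We prove Lemma 4. Put $\sigma=\delta/(2D\sqrt\kappa)$, so that $\eta=\delta\sigma/(2\sqrt{\kappa D})$. Then $\Psi$ is $(1+\delta)$-Lipschitz in both norms.

Choose $\rho_0>0$ so that $\pi=a$ within distance $\rho_0$ of each $z_a$. Let $r(y)=\sigma\max\{\rho(y),\rho_0\}$. If $|P-y|\le r(y)$, then $\rho(P)\le2r(y)/\sigma$, and so
$$\|\psi(\pi(P))-\Psi(P)\|\le\delta r(y)/\sqrt D.\tag{11}$$

Let $\zeta$ be uniform in the unit ball. Put $F=f\circ\pi$ and $\bar f(y)=\mathbb E\,F(y+r(y)\zeta)$. Then $\bar f(z_a)=f_a$.

If $y=y'$, take all weights zero. Otherwise put $\xi=y'-y$, $y_t=y+t\xi$ and $r_t=r(y_t)$, with $t$ uniform in $[0,1]$. Note that $|\dot r_t|\le\sigma|\xi|$.

Let $\zeta^\pm$ be the endpoints of the chord of the unit ball through $\zeta$ parallel to $\xi$, with $\zeta^+-\zeta^-=2\ell\xi/|\xi|$. Let $\zeta^*=\zeta/|\zeta|$. Write $P,P^\pm,P^*$ for the images of $\zeta,\zeta^\pm,\zeta^*$ under $x\mapsto y_t+r_tx$. We claim that
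$$\bar f(y')-\bar f(y)=\mathbb E\big[\alpha_1(F(P^+)-F(P^-))\big]+\mathbb E\big[\alpha_2(F(P^*)-F(P))\big],\tag{12}$$
where $\alpha_1=|\xi|/(2\ell r_t)$ and $\alpha_2=D\dot r_t/r_t$.

The projection of $\zeta$ orthogonal to $\xi$ has density proportional to $\ell$. In terms of the beta function,
$$\mathbb E\,\ell^{-2}=\mathrm B\big(\tfrac{D-1}2,\tfrac12\big)\big/\mathrm B\big(\tfrac{D-1}2,\tfrac32\big)=D.$$
Both coefficients are therefore square integrable.

For smooth $F$, the left side of (12) equals $\mathbb E\langle\nabla F(P),\xi+\dot r_t\zeta\rangle$. Integration along each chord gives the first term on the right. Radial integration by parts gives the second. Both sides of (12) integrate $F$ against finite signed measures of compact support. These measures agree on smooth functions, so (12) holds for all bounded Borel $F$.

Define
$$L^{yy'}_{\lambda\mu}=(1+\delta)\,\mathbb E\big[\alpha_1^2;\ \{\pi P^+,\pi P^-\}=\{\lambda,\mu\}\big]+(1+\delta^{-1})\,\mathbb E\big[\alpha_2^2;\ \{\pi P^*,\pi P\}=\{\lambda,\mu\}\big].$$
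Inequality (6) follows from (12), Jensen's inequality and $(a+b)^2\le(1+\delta)a^2+(1+\delta^{-1})b^2$.

For (7), note that $\alpha_1(P^+-P^-)=\xi$. By (11),
$$\alpha_1\|\psi\pi P^+-\psi\pi P^-\|\le(1+\delta)\|\xi\|+\frac{\delta|\xi|}{\ell\sqrt D}.$$
The right side has $L^2$ norm at most $(1+2\delta)\|\xi\|$. Also $\|\psi\pi P^*-\psi\pi P\|\le2\sqrt\kappa\,r_t$, so
$$|\alpha_2|\,\|\psi\pi P^*-\psi\pi P\|\le2D\sigma\sqrt\kappa\,|\xi|\le\delta\|\xi\|.$$
Finally, $(1+\delta)(1+2\delta)^2+(1+\delta^{-1})\delta^2\le1+7\delta$ for $\delta\le1/10$. ∎

## Appendix C. Bounded Coupling

Use Lemma 3 with $\eta=\delta/(3\sqrt{\kappa(1+\beta)})$. Again $\Psi$ is $(1+\delta)$-Lipschitz in both norms. Put $c_v=\sum_wc_{vw}$ and $\tilde v=\pi(\varphi_v)$, so that $\tilde a=a$ for terminals.

Build a network on $V\cup\Lambda$, with the terminals shared:

- keep all original resistors;
- join each internal node $v$ to $\tilde v$ by conductance $4\kappa c_v/\delta$;
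- replace each capacitor $c_{vw}$ by a capacitor $(1+\delta)c_{vw}$ between $\tilde v$ and $\tilde w$.

Every potential $f$ satisfies
$$(f_v-f_w)^2\le(1+\delta)(f_{\tilde v}-f_{\tilde w})^2+\tfrac4\delta\big((f_v-f_{\tilde v})^2+(f_w-f_{\tilde w})^2\big).$$
Multiplying by $sc_{vw}$ and summing gives $\widehat Y(s)\succeq Y(s)$ for $s\le\kappa$.

For (9), use the trial potential $\Psi\circ\varphi$ on $V$ and $\psi$ on $\Lambda$. The errors $e_v=\psi(\tilde v)-\Psi(\varphi_v)$ vanish on $T$ and satisfy
$$\sum_vc_v|e_v|^2\le\eta^2(1+\beta)\sum_{v\notin T}\sum_{a\in T}c_{va}|\varphi_v-z_a|^2\le\frac{\delta^2}{9\kappa}\mathcal E.$$
Apply the same elementary inequality to the moved capacitors, and add the energy of all resistors. The total is at most
$$(1+\delta)^4\mathcal E+(2+\delta)\frac{4\kappa}\delta\sum_vc_v|e_v|^2\le(1+7\delta)\mathcal E.$$
The old internal nodes touch only resistors. Eliminating them leaves a network on $\Lambda$. ∎

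## Appendix D. Effect of the Series Resistors

### Excursions

We use the standard excursion measure of a reversible walk. Let $\nu$ be the measure on paths that chooses $a\in T$ and an internal node $v$ with weight $g_{av}$, then runs the walk $(v_t)$ from $v$. Its total mass is at most $U^3$.

A path $a,w_1,\dots,w_n,w_{n+1}=b$ with holding times $t_i$ has density
$$g_{aw_1}\prod_{i=1}^n\frac{g_{w_iw_{i+1}}}{c_{w_i}}\,e^{-t_iG_{w_iw_i}/c_{w_i}}.$$
This expression shows that $\nu$ is invariant under time reversal. It also gives the **cutting rule**: under $dt\,d\nu$ on $0<t<\tau$, the event $v_t=v$ has mass $c_v$, and given this event the reversed past and the future are independent walks from $v$. In particular,
$$\sum_vc_vW_vF(v)=\int\frac1\tau\int_0^\tau F(v_t)\,dt\,d\nu.\tag{13}$$

Suppose each internal node $v$ has admittance $c_vk_v$ to ground in place of its capacitor. Put $A=\int_0^\tau k_{v_t}\,dt$. For terminal voltages $x$, the potential at $v$ is $\mathbb E_v[e^{-A}x_b]$. Apart from elements joining two terminals, the energy is
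$$\int(x_a^2-e^{-A}x_ax_b)\,d\nu=\frac12\int\big[e^{-A}(x_a-x_b)^2+(1-e^{-A})(x_a^2+x_b^2)\big]\,d\nu.\tag{14}$$
The original network has $A=s\tau$. Since $Y(0)\preceq Y(s)$, we obtain
$$\int(x_a-x_b)^2\,d\nu\le2Y(s)[x],\qquad\int(1-e^{-s\tau})x_b^2\,d\nu\le Y(s)[x].\tag{15}$$

The first holding time gives $\mathbb E_ve^{-s\tau}\le U^2/(U^2+s)$. Hence, by reversal,
$$Y_\infty(s)[x]-Y(s)[x]=\int e^{-s\tau}x_ax_b\,d\nu\le\int e^{-s\tau}x_a^2\,d\nu\le\frac{U^2}sY_\infty(s)[x].\tag{16}$$

The same bound gives $W_v\le U^2$. With $G_I$ the internal block of $G$, we also have $\mathbb E_v\tau=\sum_w(G_I^{-1})_{vw}c_w\le U^3$. By Jensen's inequality, $W_v\ge1/(2U^3)$. Thus $\omega_v$ takes $O(\log U)$ values.

### Proof of Lemma 5

The case $s=0$ is immediate, so fix $s>0$. The modified network has $k_v=s\omega_v/(s+\omega_v)\le s$, and hence $Y^\circ\preceq Y$. By (14),
$$Y[x]-Y^\circ[x]=\sum_{a,b}M_{ab}x_ax_b,\qquad M_{ab}=\int_{a\to b}(e^{-A}-e^{-s\tau})\,d\nu.$$
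The matrix $M$ is symmetric with nonnegative entries. Its row sums are at most $\mu_a=\int_{\text{from }a}(1-e^{-s\tau})\,d\nu$. By (15) and reversal, $\sum_a\mu_ax_a^2\le Y[x]$.

We first show that, for every $S\subseteq T$,
$$\sum_{a,b\in S}M_{ab}\le8\delta\,\mu(S),\qquad\text{where }\mu(S)=\sum_{a\in S}\mu_a.\tag{17}$$

Put $\lambda=\delta^2s$, $u_v=\mathbb E_v[e^{-A};\,b\in S]$ and $h_v=\mathbb E_v[e^{-\lambda\tau};\,b\in S]$. The cutting rule and reversal give
$$\sum_vc_vk_vu_v=\int_{b\in S}(1-e^{-A})\,d\nu\le\mu(S).$$
In the same way, $\lambda\sum_vc_vh_v\le\mu(S)$. Divide the paths from $S$ to $S$ into three classes.

*Class 1: $\tau\le1/\lambda$.* Here
$$e^{-A}-e^{-s\tau}\le s\tau-A\le e^{1-\lambda\tau}\int_0^\tau(s-k_{v_t})\,dt.$$
By the cutting rule, the contribution is at most $e\sum_vc_v(s-k_v)h_v^2$.

From (10), $W_v\ge\lambda h_v^2$, and so $\omega_v\ge\delta^{-6}sh_v^2$. Therefore
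$$(s-k_v)h_v=\frac{s^2h_v}{s+\omega_v}\le\frac{s^2h_v}{2\sqrt{s\omega_v}}\le\frac{\delta\lambda}2.$$
This class contributes at most $2\delta\mu(S)$.

*Class 2: $\tau>1/\lambda$, with at least half the time spent where $u>\delta$.* The integrand is at most $1$, and on these paths
$$1\le\frac2\delta\min\{1/\tau,\lambda\}\int_0^\tau u_{v_t}\,dt.$$
By the cutting rule, the contribution is at most $\frac2\delta\sum_vc_vu_v\min\{W_v,\lambda\}$. Since $\min\{W_v,\lambda\}\le\delta^2\min\{\omega_v,s\}\le2\delta^2k_v$, this is at most $4\delta\mu(S)$.

*Class 3: the remaining paths.* They have $\tau>2/s$, so they visit $\{u\le\delta\}$ at some time $t\ge1/s$. Apply the strong Markov property at the first such time. The contribution is at most
$$\delta\,\nu(a\in S,\ \tau>1/s)\le\frac{\delta\mu(S)}{1-e^{-1}}\le2\delta\mu(S).$$

This proves (17). We now pass from sets to vectors, in the spirit of Bilu and Linial [16]. Integrating (17) over the level sets of $x_a^2$ gives
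$$\sum_{a,b}M_{ab}\min\{x_a^2,x_b^2\}\le8\delta\sum_a\mu_ax_a^2.$$
The row sums give $\sum_{a,b}M_{ab}\max\{x_a^2,x_b^2\}\le2\sum_a\mu_ax_a^2$. By Cauchy–Schwarz,
$$\sum_{a,b}M_{ab}|x_ax_b|\le4\sqrt\delta\sum_a\mu_ax_a^2\le\varepsilon Y[x].\qquad∎$$

## Appendix E. Merging the Capacitors

We prove Lemma 6. Put $\mathcal E=\sum_jY(s_j)[X_j]$ and $\eta^2=\varepsilon\delta^8/1800$. Let $x_{j,a}$ be row $a$ of $X_j$, with $x_{j,0}=0$. Define vectors in $\mathbb R^{mp}$ by
$$z_a=(x_{j,a})_j,\qquad\Xi(b,t)=(e^{-s_jt}x_{j,b})_j,\qquad\varphi_v=\mathbb E_v\,\Xi(b,\tau).$$
The blocks of $\varphi$ are the minimizing potentials of the original network.

### Local scales

Put
$$\Delta(a,b,t)=|z_a-z_b|+|z_b-\Xi(b,t)|,\qquad\rho_v=\min_{a\in T}\mathbb E_v\,\Delta(a,b,\tau).$$
By (15), $\int\Delta(a,b,\tau)^2\,d\nu\le6\mathcal E$.

The function $\Delta$ is nondecreasing in $t$. Along an excursion from $a$, the Markov property therefore gives $\rho_{v_t}\le\mathbb E[\Delta(a,b,\tau)\mid\mathcal F_t]$ for $t<\tau$, where $\mathcal F_t$ is the history up to time $t$. Equation (13) and Doob's $L^2$ maximal inequality yield
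$$\sum_vc_vW_v\rho_v^2\le\int\sup_{t<\tau}\rho_{v_t}^2\,d\nu\le24\mathcal E.$$

Let $\rho_*=(\mathcal E/U^3)^{1/2}$. Each port has resistance to ground at most $U$, so $|z_b|\le\sqrt{U\mathcal E}=U^2\rho_*$. Taking $a=0$ shows that $\rho_v\le2U^2\rho_*$.

Let $R_v$ be the least of the numbers $\rho_*,2\rho_*,4\rho_*,\dots$ that is at least $\rho_v$. It takes $O(\log U)$ values, and $R_v^2\le4\rho_v^2+\rho_*^2$. By (13), $\sum_vc_vW_v\le U^3$. Hence
$$\sum_vc_vW_vR_v^2\le97\mathcal E.\tag{18}$$

### Rounding the durations

Let $\mathcal T$ consist of $0$ and a geometric progression of ratio $1+\eta$. The progression starts at $t_-=\eta/(U^2s_+)$ and ends at its first term above $t_+=\ln(U^2/\eta)/s_-$. Then $|\mathcal T|\le\varepsilon^{-O(1)}\log U$.

Let $\tilde t$ be the largest point of $\mathcal T$ not exceeding $t$. We claim that
$$|\Xi(b,t)-\Xi(b,\tilde t)|\le\eta|z_b-\Xi(b,t)|+\eta\rho_*.$$
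If $t<t_-$ or $\tilde t>t_+$, the left side is at most $\eta U^{-2}|z_b|\le\eta\rho_*$. Otherwise $t\le(1+\eta)\tilde t$, and the claim follows blockwise from the concavity of $1-e^{-s_jt}$.

Consequently $\tilde\varphi_v=\mathbb E_v\,\Xi(b,\tilde\tau)$ is within $2\eta R_v$ of $\varphi_v$.

### Sparse representatives

Let $a$ attain the minimum defining $\rho_v$. Let $\mathcal D_a$ consist of $0$ and the unit vectors along the nonzero vectors $\Xi(b,t)-z_a$, for $b\in T$ and $t\in\mathcal T$.

Since $\mathbb E_v|\Xi(b,\tilde\tau)-z_a|\le\rho_v\le R_v$, the vector $(\tilde\varphi_v-z_a)/R_v$ lies in the convex hull of $\mathcal D_a$. Maurey's lemma gives a point $P_v$ with
$$|P_v-\varphi_v|\le3\eta R_v.$$
This point is determined by $a$, $R_v$ and $\lceil\eta^{-2}\rceil$ elements of $\mathcal D_a$. The pair $(\omega_v,P_v)$ therefore takes at most $(p\log U)^{\varepsilon^{-O(1)}}$ values. Merge the nodes $v'$ that have the same pair.

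### Energy

At frequency $s_j$, keep the potential $\varphi_{v,j}$ at $v$, and give $v'$ the potential $f=\omega_vP_{v,j}/(s_j+\omega_v)$. Merged nodes receive equal potentials. Completing the square gives
$$c_v\omega_v|\varphi_{v,j}-f|^2+s_jc_v|f|^2=\frac{c_vs_j\omega_v}{s_j+\omega_v}|\varphi_{v,j}|^2+\frac{c_v\omega_v^2}{s_j+\omega_v}|P_{v,j}-\varphi_{v,j}|^2.$$
The first term on the right is at most the energy of the original capacitor. Sum over $v$ and $j$, add the unchanged elements, and use $\omega_v\le2\delta^{-8}W_v$ together with (18):
$$\sum_j\widehat Y(s_j)[X_j]\le\mathcal E+\sum_vc_v\omega_v|P_v-\varphi_v|^2\le\big(1+18\cdot97\,\delta^{-8}\eta^2\big)\mathcal E\le(1+\varepsilon)\mathcal E.\qquad∎$$
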